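# Partially Observable Markov Decision Processes: A Short Proof of the Frontier Recursion

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Zhang (2010) on partially observable Markov decision processes (POMDPs). The theorem provides recursions for the feasible continuation-value vectors, their frontier, and the extreme points of that frontier, and states that these extreme points are attained by deterministic policies. The proof rests on one inequality, which recovers the frontier of a compact set from its maxima in positive directions. This inequality replaces the subsequence construction, the analysis of faces, and the backward induction in the original argument. Finite and infinite horizons are treated together.

*Subject classifications:* dynamic programming: Markov; mathematics: convexity.

## 1. Introduction and Literature Review

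In a partially observable Markov decision process (POMDP), actions are chosen on the basis of noisy signals of the system state. The performance of a policy is therefore a vector, with one expected reward for each possible starting state. Zhang (2010) formulates dynamic programming directly on sets of such vectors. His central result, Theorem 2 of that paper, shows that one may discard everything but the extreme points of the frontier in one period and still recover the whole frontier in the preceding period.

The original proof follows individual vectors through the recursion. A positive direction in one period can become a direction with zero coordinates in the next, so a preliminary lemma constructs frontier maximizers for such directions by extracting subsequences. An analysis of faces then handles the extreme points, and induction gives the deterministic policies.

In this paper, we pass only maximum values through the recursion. For these, directions with zero coordinates are covered by continuity. A single inequality (Lemma 1) then turns equality of maximum values into equality of frontiers. Used once, it gives the frontier recursion, from which the extreme-point recursion follows by taking convex hulls. Used again, it gives the deterministic policies. The proof also supplies three things left implicit in the original: that equal maximum values yield every frontier point, that the infinite-horizon feasible set is compact, and that deterministic policies suffice when there is no last period from which to start an induction.

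The ingredients have precedents in two literatures. In operations research and its mathematical foundations, the recursion for maximum values is that of Smallwood and Sondik (1973), with unnormalized beliefs. Lemma 1 is a direct form of the classical fact that maximizers are subgradients of the support function (Rockafellar 1970, Corollary 23.5.3). Our treatment of randomization is the argument of Kuhn (1953), extended to infinite games by Aumann (1964), written with the realization probabilities used by von Stengel (1996).

In computer science, pruning algorithms rely on the finite case of Lemma 1, namely the uniqueness of the minimal set of vectors representing a value function (Cassandra et al. 1997). Barrett and Narayanan (2008) use linear weights to justify value iteration on convex hulls for multiobjective problems. Brantley et al. (2021) derive the unpruned set recursion for successor features, and Feinstein et al. (2026) give an unpruned recursion for fully observed multiobjective models. Main and Randour (2025) express randomized payoff vectors as mixtures of deterministic ones for very general payoffs. Our contribution is the short derivation of Zhang's full theorem from these standard ideas. We know of no earlier proof of the full statement other than his.

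Section 2 describes the model. Section 3 states the two lemmas and the theorem, and §4 concludes. All proofs not given along the way are in the appendix.

## 2. Model Description and Backup Operator

We keep the model of Zhang (2010). Vectors are columns, a prime denotes transposition, and $\pi>0$ and $\pi\ge 0$ are meant coordinatewise.

(1) The *states* $1,\dots,n$, the *actions* $a\in A$, and the *observations* $\theta\in\Theta$ are finite in number. (2) Action $a$ in state $i$ earns the *reward* $g_i^a$ and leads to state $j$ with probability $p^a_{ij}$. We write $g^a=(g_i^a)$ and $P^a=(p^a_{ij})$. (3) The *signal* $\theta$ is then observed with probability $r^a_{j\theta}$, and $R^a(\theta)=\operatorname{diag}(r^a_{1\theta},\dots,r^a_{n\theta})$. (4) The *horizon* is $T\le\infty$. A finite horizon ends with the terminal reward vector $g_{T+1}$. (5) The *discount factor* $\beta$ lies in $[0,1]$, with $\beta<1$ if $T=\infty$.

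The matrices $M^a_\theta=\beta P^aR^a(\theta)$ are nonnegative. The *backup* of a set $S\subset\mathbb R^n$ is

$$
B(S)=\bigcup_{a\in A}\Big\{g^a+\sum_{\theta\in\Theta}M^a_\theta u_\theta:\ u_\theta\in S\text{ for all }\theta\Big\}.
$$

It is compact whenever $S$ is. The convex hull operator $Co$ commutes with affine maps and with sums of sets, so

$$
Co(S)=Co(W)\quad\Longrightarrow\quad Co(B(S))=Co(B(W)). \tag{1}
$$

## 3. A Geometric Argument

### 3.1. Duality Between Support Functions and Frontiers

The *support function* of a nonempty bounded set $S\subset\mathbb R^n$ is $V_S(\pi)=\sup_{u\in S}\pi'u$, for $\pi\in\mathbb R^n$. It is continuous, subadditive, and positively homogeneous, and $V_S=V_{Co(S)}$.

**Definition 1.** The *positive convex hull* of $S$ is

$$
PCo(S)=\operatorname{cl}\{u\in Co(S):\ \pi'u=V_S(\pi)\text{ for some }\pi>0\}.
$$

A point of a set $C$ is *extreme* if it is not a convex combination of other points of $C$. The extreme points form the set $Ex(C)$, and $PCoEx(S)=Ex(PCo(S))$.

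We use three textbook facts about a nonempty compact set $C\subset\mathbb R^n$ (Rockafellar 1970, Theorem 17.2, Theorem 13.1, and Corollary 18.5.1, the last two applied to $Co(C)$).

- **(F1)** $Co(C)$ is compact.
- **(F2)** If $\rho'u\le V_C(\rho)$ for all $\rho\in\mathbb R^n$, then $u\in Co(C)$.
- **(F3)** $Co(Ex(C))=Co(C)$.

**Definition 2.** Two nonempty bounded sets are *equivalent*, written $S\sim W$, if $V_S(\pi)=V_W(\pi)$ for all $\pi>0$. By continuity, equality then holds for all $\pi\ge0$.

If $Co(S)$ is compact, then $PCo(S)$ is a compact subset of it that contains a maximizer of every $\pi>0$. Hence

$$
PCo(S)\sim S. \tag{2}
$$

The vectors $u_\theta$ in a backup are chosen independently of one another, so

$$
V_{B(S)}(\pi)=\max_{a\in A}\Big\{\pi'g^a+\sum_{\theta\in\Theta}V_S\big((M^a_\theta)'\pi\big)\Big\}. \tag{3}
$$

Because $(M^a_\theta)'\pi\ge0$ whenever $\pi>0$, this gives

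$$
S\sim W\quad\Longrightarrow\quad B(S)\sim B(W). \tag{4}
$$

The following lemma leads from values back to vectors.

**Lemma 1.** *If $S$ and $W$ have compact convex hulls and $S\sim W$, then $PCo(S)=PCo(W)$.*

**Example 1.** The sets $\{(1,0),(1,1)\}$ and $\{(1,1)\}$ are equivalent, yet their maximizers in the direction $(1,0)$ differ. Such a direction can occur as $(M^a_\theta)'\pi$ even when $\pi>0$. This is why we compare only values in the directions $(M^a_\theta)'\pi$, and compare maximizers only in the direction $\pi$.

### 3.2. Continuation Policies and the Main Theorem

**Definition 3.** A *history* from time $t$ is a finite sequence $h=(a_t,\theta_t,\dots,a_{s-1},\theta_{s-1})$ with $t\le s\le T+1$. A *randomized continuation policy* $\sigma$ assigns a distribution $\sigma(\cdot\mid h)$ on $A$ to each history with $s\le T$. A *deterministic* policy $\tau$ assigns a single action $\tau(h)$. The *continuation-value vector* $u(\sigma)$ lists the expected discounted rewards from time $t$ onward, one for each starting state.

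A deterministic policy can recompute its own past actions, so it may equally be viewed as a function of the observations alone, as in Zhang (2010).

**Definition 4.** The sets $U_t$ and $D_t$ consist of the continuation-value vectors of randomized and deterministic policies from time $t$, respectively. The *frontier* is $\overline U_t=PCo(U_t)$, and $U_t^*=Ex(\overline U_t)$. If $T<\infty$, all four sets equal $\{g_{T+1}\}$ at time $T+1$.

A deterministic policy amounts to a first action and a freely chosen deterministic continuation for each observation. Conditioning on the next state and observation therefore gives

$$
D_t=B(D_{t+1}). \tag{5}
$$

Randomization adds exactly the convex combinations.

**Lemma 2.** *The set $D_t$ is compact, and $U_t=Co(D_t)$.*

We can now state the main result.

**Theorem 1** (Zhang 2010, Theorem 2). *For every horizon $T\le\infty$ and every period $t$,*

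$$
U_t=Co(B(U_{t+1})), \tag{6}
$$

$$
\overline U_t=PCo(B(\overline U_{t+1})), \tag{7}
$$

$$
U_t^*=PCoEx(B(U^*_{t+1})). \tag{8}
$$

*Moreover, $U_t^*\subset D_t$; that is, deterministic continuation policies attain all extreme points of the frontier.*

**Remark 1.** Zhang defines an extreme point of a convex set as one that does not lie strictly between two other points of the set. This agrees with Definition 1 on convex sets, but a frontier need not be convex. Theorem 1 also holds if this two-point test is applied to the frontier itself, as the appendix verifies.

### 3.3. Pruning in Three Steps

The same lemma gives the equivalence of the belief-value and continuation-value iterations (Zhang 2010, Theorem 1 and Lemma 2). This consequence is not used in proving the main theorem.

**Corollary 1.** *Let $\Omega$ be nonempty with compact convex hull, and put*

$$
\Omega^a(\theta)=PCoEx\big(P^aR^a(\theta)\Omega\big),\qquad
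\Omega^a=PCoEx\Big(\sum_\theta\Omega^a(\theta)\Big),\qquad
\widehat\Omega=PCoEx\Big(\bigcup_a(g^a+\beta\Omega^a)\Big).
$$

*For $\pi\ge0$, the support functions of these sets are, respectively,*

$$
V^a(\pi;\theta)=\max_{\omega\in\Omega}\pi'P^aR^a(\theta)\omega,\qquad
V^a(\pi)=\sum_\theta V^a(\pi;\theta),\qquad
\max_a\{\pi'g^a+\beta V^a(\pi)\}.
$$

*In addition, $\widehat\Omega=PCoEx(B(\Omega))$.*

## 4. Conclusion

The frontier recursion holds for three reasons: passing to the frontier preserves maximum values in nonnegative directions, the backup respects those values, and those values determine the frontier. None of these steps needs a polytope or a terminal period. Stationarity is not used either, so the proof also applies to time-dependent finite models with uniformly bounded rewards.

## Appendix. Proofs of Lemmas and Theorems

**Proof of Lemma 1.** Let $u\in Co(S)$ satisfy $\pi'u=V_S(\pi)$ for some $\pi>0$. Then also $\pi'u=V_W(\pi)$. Given any $\rho\in\mathbb R^n$, choose $\varepsilon>0$ with $\pi+\varepsilon\rho>0$. We have

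$$
\pi'u+\varepsilon\rho'u\ \le\ V_S(\pi+\varepsilon\rho)\ =\ V_W(\pi+\varepsilon\rho)\ \le\ V_W(\pi)+\varepsilon V_W(\rho).
$$

Thus $\rho'u\le V_W(\rho)$ for every $\rho$. By (F2), $u$ belongs to $Co(W)$, where it maximizes $\pi$. Taking closures gives $PCo(S)\subset PCo(W)$, and the reverse inclusion follows by symmetry. □

**Proof of Lemma 2.** If $T<\infty$, the set $D_t$ is finite. If $T=\infty$, the deterministic policies form a countable product of copies of $A$, which is compact. The map $u$ is continuous on this product, because the rewards after the first $k$ periods contribute at most $\beta^k\max_{a,i}|g^a_i|/(1-\beta)$ in absolute value to each coordinate. So $D_t$ is compact.

Let $q_\sigma(h)$ be the product of the probabilities that $\sigma$ gives to the actions along $h$:

$$
q_\sigma(\varnothing)=1,\qquad q_\sigma(h,a,\theta)=q_\sigma(h)\,\sigma(a\mid h). \tag{9}
$$

From any starting state, the probability of a history $h$ together with a state path is $q_\sigma(h)$ times a factor that does not involve $\sigma$. Each period's expected reward, and the terminal reward, is therefore linear in $q_\sigma$. Summing over periods, with the uniform tail bound above, shows that a randomly drawn deterministic policy $\tau$ satisfies

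$$
\mathbb E\,q_\tau=q_\sigma\quad\Longrightarrow\quad \mathbb E\,u(\tau)=u(\sigma). \tag{10}
$$

Given $\sigma$, draw the actions $\tau(h)$ independently from the distributions $\sigma(\cdot\mid h)$. Then $\mathbb E\,q_\tau=q_\sigma$, so $\rho'u(\sigma)=\mathbb E\,\rho'u(\tau)\le V_{D_t}(\rho)$ for all $\rho$. By (F2), $u(\sigma)\in Co(D_t)$.

Conversely, any point of $Co(D_t)$ is $\mathbb E\,u(\tau)$ for a random $\tau$ with finitely many values. Put

$$
\sigma(a\mid h)=\Pr\{\tau(h)=a\mid q_\tau(h)=1\},
$$

choosing any distribution if the condition has probability zero. Since $q_\tau$ takes only the values $0$ and $1$, the function $\mathbb E\,q_\tau$ satisfies recursion (9) and hence equals $q_\sigma$. By (10), the point is $u(\sigma)\in U_t$. □

**Proof of Theorem 1.** All the sets $U_t$ and $\overline U_t$ are nonempty and compact, by Lemma 2 and (F1).

(a) Lemma 2, (5), and (1) give $U_t=Co(B(D_{t+1}))=Co(B(U_{t+1}))$. This is (6).

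(b) By (2), $U_{t+1}\sim\overline U_{t+1}$. By (6) and (4), $U_t\sim B(U_{t+1})\sim B(\overline U_{t+1})$. Lemma 1 gives (7).

(c) By (F3) and (1), the sets $B(U^*_{t+1})$ and $B(\overline U_{t+1})$ have the same convex hull. They therefore have the same positive convex hull, which is $\overline U_t$ by (7). Taking extreme points gives (8).

(d) The set $E=D_t\cap\overline U_t$ is compact. For $\pi>0$, a maximizer over $D_t$ is also a maximizer over $U_t=Co(D_t)$, so it lies in $E$. Hence $E\sim U_t$, and Lemma 1 gives $\overline U_t=PCo(E)\subset Co(E)$. Any point of $\overline U_t$ outside $E$ is thus a convex combination of other points of $\overline U_t$. It follows that $U_t^*\subset E\subset D_t$. □

**Proof of Remark 1.** Steps (a) and (b) do not involve extreme points. The two-point test can only enlarge $U_t^*$ within $\overline U_t$, so $Co(U_t^*)=Co(\overline U_t)$ still holds and step (c) is unchanged.

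For step (d), write $u\in\overline U_t$ as a limit of points $u^k$, each maximizing some $\pi^k>0$ over $U_t$. By Carathéodory's theorem, $u^k$ is a convex combination, with positive weights, of $n+1$ points $d^k_0,\dots,d^k_n\in D_t$, repetitions allowed. These points all maximize $\pi^k$, so their convex hull lies in $\overline U_t$. Pass to a subsequence along which the weights converge and $d_j^k\to d_j\in D_t$. Because $\overline U_t$ is closed, $u\in Co\{d_0,\dots,d_n\}\subset\overline U_t$. If $u$ passes the two-point test, it is a vertex of this polytope and hence one of the $d_j$. □

**Proof of Corollary 1.** If $Co(S)$ is compact, then (2), (F1), and (F3) show that $PCoEx(S)$ is equivalent to $S$ and has compact convex hull. Affine images, sums, and finite unions also preserve compactness of the convex hull. Thus no pruning step changes a support function on $\pi\ge0$. Support functions add under sums and take maxima under unions, which gives the three formulas. Comparing with (3) shows that $\bigcup_a(g^a+\beta\Omega^a)\sim B(\Omega)$, and Lemma 1 gives the last assertion. □
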